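\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand\E{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\osc{\mathrm{osc}}
\newcommand\qed{\hfill$\square$}

\begin{document}

\title{Consistency of multifractal detrended fluctuation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The second moment of the fluctuation function in detrended fluctuation analysis is known to scale as $s^{2H}$. This law is extended here to the moments of order $q$ on which the multifractal version of the method rests. For $q>0$ no model is assumed. If the structure function of order $q$ has Hurst exponent $H$, then $\E F^q(s)$ is of order $s^{qH}$ for every order of detrending, provided that $H>1/q-1/2$ for noise-like input and $H>1/q$ for walk-like input, and that the increments do not grow exactly linearly. Both thresholds are sharp. For sublinear increments the converse also holds, up to a polynomial trend. For fractional Brownian motion, log-infinitely divisible cascades and multifractal random walks, the law is proven with its exact prefactor, and for negative $q$ as well. For the last two models it is also shown that a single realization gives a consistent estimate of the generalized Hurst exponent between the two critical orders.
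\end{abstract}
\maketitle

\section{Introduction}

Detrended fluctuation analysis (DFA) \cite{Peng} measures the size $F_t(s)$ of what is left of a summed time series, in a window of length $s$, after a polynomial of degree $m$ has been fitted and removed. Its theoretical basis is the law
\begin{equation}
\E F_t^2(s)\sim\lambda s^{2H},\label{two}
\end{equation}
where $H$ is the Hurst exponent. Multifractal DFA (MFDFA) \cite{Kant} replaces the square by any real power, and reads a generalized Hurst exponent from
\begin{equation}
\E F_t^q(s)\asymp s^{qH(q)}.\label{main}
\end{equation}
Here $\asymp$ means that the ratio of the two sides stays between two positive constants. Users of the method take $H(q)$ to be the exponent of the structure function of order $q$.

Eq.~\eqref{two} was obtained for $m=1$ by Taqqu et al.~\cite{Taqqu}, and for higher orders and $1/2<H<1$ by H\"oll and Kantz \cite{HK}. L{\o}vsletten \cite{Lov} proved it for all $m$ and all $H\in(0,1)\cup(1,2)$, and raised the correctness of MFDFA as a problem for further work. The second-order theory also includes the frequency response of DFA \cite{Kiyono}, a general framework for detrending methods \cite{HKK}, and the distribution of the fluctuation function for Gaussian input \cite{BK,Sikora}. These works use that $F_t^2(s)$ is a quadratic form, so that its mean is determined by the covariances. Nothing similar is available for $q\ne2$. Kantelhardt et al.~\cite{Kant} supported Eq.~\eqref{main} by heuristic arguments and simulations. Leonarduzzi et al.~\cite{Leo} interpreted $F_t(s)$ as a counterpart of the wavelet $p$-leaders with $p=2$, and compared the two methods numerically. We know of no proof of Eq.~\eqref{main}, nor of a statement of when it is true.

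The main result of this paper, Theorem 1, derives Eq.~\eqref{main} for $q>0$ from the scaling of the structure function of that same order, with no assumption on the distribution or the dependence of the signal. The variance may be infinite, and the scaling range may be finite. Apart from one degenerate exponent, the only restriction is
\begin{equation}
H(q)>\frac1q-\frac12\quad\text{(noise-like input)},\qquad
H(q)>\frac1q\quad\text{(walk-like input)}.\label{thr0}
\end{equation}
The theorem also gives exact asymptotics, with Eq.~\eqref{two} as the case $q=2$, and a converse. Theorem 2 shows that Eq.~\eqref{main} can fail whenever Eq.~\eqref{thr0} does, even when there is equality. The tools are probabilistic versions of classical ones in local polynomial approximation: the embedding of Besov spaces in $L^p$, inverse estimates of Marchaud type \cite{DL}, and Campanato's telescoping of local fits \cite{Camp}. A related critical order occurs for wavelet leaders \cite{Jaffard}.

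Negative orders are a main reason for using MFDFA, and they cannot be reached from structure functions. For Gaussian increments, for example, the moments of order $q\le-1$ are infinite. Theorem 3 treats negative and positive orders, with the exact prefactor, for fractional Brownian motion and for the log-infinitely divisible models of Bacry and Muzy \cite{BM}. Theorem 4 gives the corresponding law for one realization of the latter models. Results of this kind are known for raw increments of grid-based cascades \cite{Molchan,OW} and, for $q>0$, of the Bacry--Muzy models \cite{Duv,LS}. Barral and Jin \cite{BJ10} treated higher-order oscillations of grid-based cascades in continuous time. The additional difficulty in MFDFA is that a sampled window may carry a large mass and still be very close to a polynomial.

Section~\ref{s2} defines the generalized Hurst exponent and the models. Section~\ref{s3} relates the fluctuation function to the structure function, and proves Theorems 1 and 2. Section~\ref{s4} contains the applications to negative orders and to single realizations. The more technical arguments are given in the appendices.

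\section{Generalized Hurst exponent}\label{s2}
\subsection{Definition and properties}

Let $X(t)$, $t\in\mathbb Z$, be the input signal. Its profile $Y$ is given by $Y(0)=0$ and $Y(t)-Y(t-1)=X(t)$. As in \cite{Lov} there are two cases, which we label by $d$:
\begin{enumerate}
\item[i)] noise-like input: $d=0$ and $W=Y$;
\item[ii)] walk-like input: $d=1$ and $W=X$.
\end{enumerate}
Let $q>0$ and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. We say that $X$ has Hurst exponent $H=h+d$ of order $q$, up to the scale $T\le\infty$, if there are constants $0<a\le b<\infty$ such that
\begin{equation}
a u^h\le\|W(t+u)-W(t)\|_q\le b u^h\qquad\text{for all integers $t$ and $1\le u\le T$}.\label{S}
\end{equation}
The definition in \cite{Lov} corresponds to $q=2$, $a=b$, $T=\infty$ and $0<h<1$. Stationarity is not required in Eq.~\eqref{S}. We put
\begin{equation}
p=2-d,\qquad \theta=h-\max\{0,\,1/q-1/p\}.\label{theta}
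\end{equation}
For $h>0$, Eq.~\eqref{thr0} is the condition $\theta>0$. It holds automatically when $q\ge2$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. For $q<1$ the triangle inequality is applied to $\|\cdot\|_q^q$. This only affects constants, since every sum to which it is applied has a bounded number of terms or is dominated by a geometric series.

\subsection{Examples}\label{ex}

A nonzero $h$-self-similar process $W$ with stationary increments and finite $q$th moment satisfies Eq.~\eqref{S} with $a=b$ and $T=\infty$. This includes fractional Brownian motion (fBm), and stable motions of index larger than $q$.

For log-infinitely divisible cascades we use the construction in \cite{BJ14}, which gives the measure of \cite{BM} with integral scale one. Let $\Lambda$ be a nondeterministic, independently scattered, infinitely divisible random measure on the half-plane $y>0$, with
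\[
\E e^{r\Lambda(A)}=e^{\psi(r)\mu(A)},\qquad \mu(dx\,dy)=y^{-2}dx\,dy,\qquad \psi(1)=0 .
\]
The function $\psi$ may take the value $+\infty$, and is strictly convex where it is finite. Put $\tau(r)=r-1-\psi(r)$. We assume that $\tau(r)>0$ for some $r>1$. Define the cones
\[
V(t)=\{(x,y):-y/2<x-t\le y/2\},\qquad V(I)=\bigcap_{t\in I}V(t).
\]
The cascade $M$ is the almost sure weak limit on $[0,1]$, as $\varepsilon\to0$, of the measures with density $\exp\Lambda\big((V(t)\setminus V([0,1]))\cap\{y\ge\varepsilon\}\big)$. We use the following facts from \cite{BJ14} (Lemmas 1.1, 1.3 and 1.4, Eq.~(1.12), and Theorems 1.1, 1.2 and 1.5 of the arXiv version).
\begin{enumerate}
\item[(C1)] $M$ has no atoms and $\E M[0,1]=1$, so that $M[0,1]>0$ almost surely by the zero--one law. For $r>1$, $\E M[0,1]^r<\infty$ if and only if $\tau(r)>0$. For $r<0$, $\E M[0,1]^r<\infty$ if and only if $\psi(r)<\infty$.
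\item[(C2)] On an interval $I\subset[0,1]$ of length $\ell$ one has $M=\ell e^{\Omega_I}M^I$. Here $\Omega_I=\Lambda(V(I)\setminus V([0,1]))$ satisfies $\E e^{r\Omega_I}=\ell^{-\psi(r)}$. The measure $M^I$ is the copy of $M$ obtained by the same construction over $I$. It depends only on $\Lambda$ in $\bigcup_{t\in I}V(t)\setminus V(I)$, and is independent of $\Omega_I$.
\end{enumerate}
Table~\ref{T} lists three processes $Z$ on $[0,1]$. A sample of size $n$ is formed by $X(k)=Z(k/n)-Z((k-1)/n)$ if $d=0$, and by $X(k)=Z(k/n)$ if $d=1$. Its generalized Hurst exponent is $H(q)=d+\zeta(q)/q$.

\begin{table}[h]
\begin{tabular}{|l|c|c|c|}
\hline
Model & $Z(u)$ & $\kappa$ & $\zeta(q)$\\ \hline
fractional Brownian motion & $B_h(u)$, $0<h<1$ & -- & $qh$\\
cascade measure & $M[0,u]$ & $1$ & $1+\tau(\kappa q)$\\
multifractal random walk & $B(M[0,u])$ & $1/2$ & $1+\tau(\kappa q)$\\ \hline
\end{tabular}
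\caption{Models and scaling functions. $B$ is a Brownian motion independent of $\Lambda$.}\label{T}
\end{table}

\section{Multifractal detrended fluctuation analysis}\label{s3}
\subsection{MFDFA algorithm}

Fix the order $m\ge1$. The fluctuation in the window $t+1,\dots,t+s$ is
\begin{equation}
F_t(s)=\min_{\deg P\le m}\Big(\frac1s\sum_{j=1}^s[Y(t+j)-P(j)]^2\Big)^{1/2}.
\end{equation}
It is a seminorm of the data, and it depends only on the increments of $W$. It does not change when a polynomial of degree less than $m$ is added to $X$, so all conclusions below about $F_t(s)$ remain true in the presence of such a trend. For a sample of size $n$ and $q\ne0$, the fluctuation function $\bar F_q(s)$ is defined by
\begin{equation}
\bar F_q(s)^q=\frac1L\sum_{i=0}^{L-1}F_{is}^q(s),\qquad L=\lfloor n/s\rfloor .
\end{equation}

\subsection{How MFDFA relates to the structure function}

In this subsection we assume $\theta>0$, the upper bound in Eq.~\eqref{S}, and $s\le T$. Three estimates will be needed.

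The first is an upper bound. Define
\[
\osc_t(s)=\Big(\frac1s\sum_{j=1}^s|W(t+j)-W(t)|^p\Big)^{1/p}.
\]
Choosing $P(j)=Y(t)$ if $d=0$, and $P(j)=Y(t)+jX(t)$ if $d=1$, gives the first of the inequalities
\begin{equation}
F_t(s)\le s^d\osc_t(s),\qquad \|\osc_t(s)\|_q\le Cbs^h .\label{up}
\end{equation}
The second is proven in Appendix~\ref{A}. From now on we take $t=0$ and write $F=F_0(s)$.

The next estimate says that $F$ is nearly determined by a bounded number of increments. For $k\le s$ put $t_i=\lfloor is/k\rfloor$. Let $F^{(k)}$ be the fluctuation obtained when $W(j)$ is replaced by $W(t_i)$ for $t_i<j\le t_{i+1}$. By the seminorm property and the first part of Eq.~\eqref{up},
\[
|F-F^{(k)}|\le s^d\Big(\frac2k\sum_{i=0}^{k-1}\osc_{t_i}(t_{i+1}-t_i)^p\Big)^{1/p}.
\]
If $q\ge p$ we apply Minkowski's inequality in $L^{q/p}$. If $q<p$ we use the subadditivity of $x\mapsto x^{q/p}$, which costs a factor $k^{1/q-1/p}$. In both cases
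\begin{equation}
\|F-F^{(k)}\|_q\le Cbk^{-\theta}s^H .\label{block}
\end{equation}

The last estimate says that $W$ is close to a polynomial at each point if $F$ is small. For integers $1\le v\le s/4$ and $0\le j\le s/2$ define
\[
\bar W(j)=\frac1v\sum_{i=1}^vY(j+i)\quad(d=0),\qquad
\bar W(j)=\frac1{v^2}\sum_{i=1}^v[Y(j+i+v)-Y(j+i)]\quad(d=1).
\]
In both cases $\bar W(j)$ is an average of $W(j+1),\dots,W(j+2v)$ with weights at most $1/v$. Hence $|\bar W(j)-W(j)|\le2\,\osc_j(2v)$. Now write $Y$ in the window as the fitted polynomial plus the residual. The polynomial contributes a random polynomial $\pi(j)$, of degree at most $m$, to $\bar W(j)$. The absolute residuals sum to at most $sF$, so they contribute at most $2sv^{-1-d}F$. Therefore
\begin{equation}
\|W(j)-\pi(j)\|_q\le e:=C\big(bv^h+sv^{-1-d}\|F\|_q\big),\qquad 0\le j\le s/2.\label{point}
\end{equation}

\subsection{Proof of MFDFA scaling}

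\noindent\textbf{Theorem 1.} \emph{Let $m\ge1$, $q>0$, $\theta>0$, $h\ne1$ and $H=h+d$.}

\emph{(a) If Eq.~\eqref{S} holds, then for all $t$ and all $s_0\le s\le T$,}
\begin{equation}
c\,a\,s^H\le\|F_t(s)\|_q\le C\,b\,s^H.\label{res}
\end{equation}
\emph{The constants $c$, $C$ and $s_0$ depend only on $m$, $q$, $h$ and $b/a$.}

\emph{(b) Suppose also that $T=\infty$, that $W$ has stationary increments, and that one of the following holds:}
\begin{enumerate}
\item[i)] \emph{$q=2$, and $u^{-2h}\E[W(u)-W(0)]^2$ converges as $u\to\infty$;}
\item[ii)] \emph{the processes $u\mapsto s^{-h}[W(\lfloor su\rfloor)-W(0)]$ converge in finite-dimensional distributions as $s\to\infty$, and the variables $s^{-qh}|W(s)-W(0)|^q$ are uniformly integrable.}
\end{enumerate}
\emph{Then $\E F_t^q(s)\sim\lambda s^{qH}$ for some $0<\lambda<\infty$.}

\emph{(c) Conversely, suppose that $h<1$, that $W$ has stationary increments, and that $\|F_t(s)\|_q\asymp s^H$ for all sufficiently large $s$. Then there is a random polynomial $\pi$, of degree at most $m-d$, such that $W-\pi$ satisfies Eq.~\eqref{S} with $T=\infty$.}

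\medskip
In case i) wide-sense stationarity is enough, so this case contains the theorem of \cite{Lov}. Case ii) covers the self-similar processes of Section~\ref{ex}. The value $h=1$ has to be excluded: if $W(t)=\xi t$ and $m>d$, then $F_t(s)=0$. Values $h>1$ occur for $q<1$, for example for stable motions of index less than one.

\medskip\noindent\emph{Proof of (a).} The upper bound is Eq.~\eqref{up}. For the lower bound we use that the increments of a polynomial grow linearly with the lag, whereas those of $W$ do not. We may assume $a=1$. Put $\sigma=\lfloor s/(2m)\rfloor$. By Appendix~\ref{A}, every polynomial $\pi$ of degree at most $m$ satisfies
\begin{equation}
\frac{|\pi(u')-\pi(0)|}{u'}\le C\max_{0\le i<m}\frac{|\pi(i\sigma+u)-\pi(i\sigma)|}{u},\qquad 0<u,u'\le\sigma .\label{slope}
\end{equation}
Apply this to the polynomial in Eq.~\eqref{point}, with integer lags, and take norms. Together with Eq.~\eqref{S} this gives
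\[
(u')^{h-1}\le C_1\big(bu^{h-1}+e/u+e/u'\big).
\]
Let the two lags be $\sigma$ and $\lceil\varepsilon\sigma\rceil$. We take $u'$ to be the smaller one if $h<1$, and the larger one if $h>1$. If $\varepsilon$ is small and $s$ is large, then $C_1bu^{h-1}\le(u')^{h-1}/2$. Both lags are of order $s$, so $e\ge c_1s^h$, where $c_1$ does not depend on $v$. Finally take $v=\lfloor\varepsilon's\rfloor$, with $\varepsilon'$ so small that the first term of $e$ is at most $c_1s^h/2$. Then the second term is at least $c_1s^h/2$, which gives $\|F\|_q\ge cs^{h+d}$.

\medskip\noindent\emph{Proof of (b).} Fix $k$. The variable $(s^{-H}F^{(k)})^2$ is a quadratic form in the $k-1$ variables $s^{-h}[W(t_i)-W(0)]$. Its coefficients converge as $s\to\infty$, because the least-squares problem is built from Riemann sums. In case i) the second moments and mixed moments of these variables converge, by polarization. In case ii) the variables converge jointly in law and their $q$th powers are uniformly integrable. In both cases $s^{-H}\|F^{(k)}\|_q$ converges. By Eq.~\eqref{block}, the numbers $(s^{-H}\|F\|_q)^{\min(q,1)}$ are therefore uniformly approximated by convergent sequences as $k\to\infty$, so they converge. The limit is positive and finite by (a).

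\medskip\noindent\emph{Proof of (c).} Appendix~\ref{A} constructs $\pi$ such that $\tilde W=W-\pi$ satisfies the upper bound in Eq.~\eqref{S}, and such that the law of $\tilde W(t+u)-\tilde W(t)$ does not depend on $t$. Subtracting $\pi$ does not change $F$, so we may use Eq.~\eqref{block} for $\tilde W$. Given $u\ge1$, take $s=ku$. By Eq.~\eqref{up}, $F^{(k)}\le s^d\sum_{i=1}^{k-1}|\tilde W(iu)-\tilde W((i-1)u)|$. For large $k$ it follows that
\[
cs^H\le\|F\|_q\le Ck^{-\theta}s^H+C_ks^d\|\tilde W(u)-\tilde W(0)\|_q .
\]
Fixing $k$ with $Ck^{-\theta}\le c/2$ gives the lower bound in Eq.~\eqref{S}. \qed

\subsection{Sharpness of the threshold}

\noindent\textbf{Theorem 2.} \emph{Let $m\ge1$ and $0<h\le1/q-1/p$. There is a process $W$ with stationary increments that satisfies Eq.~\eqref{S} with $T=\infty$, and for which $u^{-h}\|W(u)-W(0)\|_q$ converges, but}
\[
\limsup_{s\to\infty}\frac{\|F_t(s)\|_q}{s^H}=\infty,\qquad
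\limsup_{s\to\infty}\frac{\log\|F_t(s)\|_q}{\log s}\ge d+\frac1q-\frac1p .
\]
Below the threshold, MFDFA can thus return a wrong exponent.

\medskip\noindent\emph{Proof.} Fix a small $\varepsilon>0$ and a large integer $s$. Choose a width $w$ uniformly among the $J\asymp\log s$ powers of two in $[1,\varepsilon s]$. Let $W_s$ have period $s$ and a uniformly random phase, and let it equal $A=(Jsw^{qh-1})^{1/q}$ at $w$ consecutive points of each period and zero elsewhere. Since $0<qh<1$,
\begin{equation}
\E|W_s(t+u)-W_s(t)|^q\le2\sum_ww^{qh}\min\{u/w,1\}\le Cu^{qh},\label{pulse}
\end{equation}
with $C$ independent of $s$.

We claim that, given $w$, we have $F_0(s)\ge cAw^{1/p}s^{d-1/p}$ with probability at least $1/4$. If $d=0$, the fitted polynomial has root mean square at most $A\sqrt{w/s}$. By Eq.~\eqref{poly} below it is at most $A/2$ in the whole window, if $\varepsilon$ is small. The residual is then at least $A/2$ at $w$ points, which proves the claim. If $d=1$, the pulse lies in the middle third of the window with probability at least $1/4$. The profile then equals $0$ in the first third and $Aw$ in the last. By Eq.~\eqref{poly}, applied to the first third, the fitted polynomial is at most $CF_0(s)$ in the whole window. The last third then gives $Aw\le CF_0(s)$. Averaging over $w$, we obtain
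\begin{equation}
\E F_0^q(s)\ge c\,s^{dq+1-q/p}\sum_ww^{q(h-1/q+1/p)}.\label{pulse2}
\end{equation}
The sum is at least $1$, and it equals $J$ when $h=1/q-1/p$.

Now let $W$ be a mixture. With probability $1/2$ it is an fBm of index $h$ if $h<1$, and a symmetric stable L\'evy motion of index $1/h>q$ if $h\ge1$. Otherwise it is $W_{s_k}$, where $s_k=2^{k^3}$ and $k\ge k_0$ is chosen with probability proportional to $k^{-2}$. Eq.~\eqref{pulse} shows that Eq.~\eqref{S} holds. Each $W_{s_k}$ is bounded, so by dominated convergence only the self-similar component contributes to the limit of $u^{-qh}\E|W(u)-W(0)|^q$. Both assertions now follow from Eq.~\eqref{pulse2} at $s=s_k$, since $k^{-2}J\asymp k$ and $\log k=o(\log s_k)$. \qed

\section{Application}\label{s4}
\subsection{Exact prefactors and negative orders}

We turn to the models in Table~\ref{T}. For fBm every $q\ne0$ is called \emph{admissible}. For the other two models, $q>0$ is admissible if $\E M[0,1]^{\kappa q}<\infty$, and $q<0$ is admissible if $\psi(r)<\infty$ for some $r<\kappa q$. For log-normal and log-Poisson cascades every negative order is admissible.

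Let $z$ be a continuous function on $[0,1]$ with $z(0)=0$. Put $y(j)=z(j/s)$ if $d=0$, and $y(j)=s^{-1}\sum_{i=1}^jz(i/s)$ if $d=1$. Let $\Phi_s(z)$ be the root mean square residual of $y(1),\dots,y(s)$ after a fit of degree $m$. Let $\Phi(z)$ be the distance in $L^2[0,1]$ from the polynomials of degree at most $m$ to $z$ if $d=0$, and to the primitive of $z$ if $d=1$. Then $\Phi_s(z)\le\sup|z|$, and $\Phi_s(z)\to\Phi(z)$ by convergence of Riemann sums.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $m\ge1$ and let $q$ be admissible. There is an $s_0$, independent of $n$, such that for every window of length $s\ge s_0$ in the sample,}
\begin{equation}
\E F_t^q(s)=\lambda_q(s)\,s^{dq}(s/n)^{\zeta(q)},\qquad \lambda_q(s)=\E\Phi_s(Z)^q\in(0,\infty).\label{exact}
\end{equation}
\emph{Moreover, $\Phi_s(Z)^q\to\Phi(Z)^q$ in $L^1$, and $\lambda_q(s)\to\E\Phi(Z)^q\in(0,\infty)$, as $s\to\infty$.}

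\medskip\noindent\emph{Proof.} Let $\ell=s/n$ and $I=[t/n,(t+s)/n]$. We have $F_t(s)=s^d\Phi_s(z)$ with $z(u)=Z(t/n+\ell u)-Z(t/n)$. For fBm, $z$ has the law of $\ell^hZ$. For the other two models, (C2) and Brownian scaling give
\begin{equation}
F_t(s)=s^d(\ell e^{\Omega_I})^\kappa\,\Phi_s(Z_I),\label{fact}
\end{equation}
where $Z_I$ is a copy of $Z$ independent of $\Omega_I$. This proves the identity in Eq.~\eqref{exact}.

Let $q>0$. Then $\sup|Z|^q$ is integrable, and the convergence in $L^1$ follows by domination. The limit is positive unless $Z$ is almost surely a polynomial. This is impossible for fBm and for the random walk, which have infinite variation. Suppose that $M$ had a polynomial density $f$ almost surely, and divide $[0,1]$ into $k$ equal intervals $I_i$. Then $k^{-1/2}\sum_iM(I_i)^{1/2}\to\int\sqrt f>0$. By (C2) the mean of this sum is $ck^{\psi(1/2)}$, which tends to zero. This contradicts Fatou's lemma.

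Let $q<0$. It is shown in Appendix~\ref{B} that, for every admissible negative order and a suitable $s_0$,
\begin{equation}
\sup_{s\ge s_0}\E\Phi_s(Z)^q<\infty.\label{neg}
\end{equation}
The admissible negative orders form an open set. Applying Eq.~\eqref{neg} at a slightly smaller order shows that the variables $\Phi_s(Z)^q$ are uniformly integrable. They converge almost surely, and hence in $L^1$. The limit is positive because $\Phi(Z)<\infty$. \qed

\medskip
If $q<0$ and $\psi(\kappa q)=\infty$, then Eq.~\eqref{fact} gives $\E F_t^q(s)=\infty$ for $s<n$. So at most one negative order is left undecided, namely the one at the boundary of the domain of $\psi$.

\subsection{Estimation from one realization}

\noindent\textbf{Theorem 4.} \emph{Let $Z$ be the cascade measure or the multifractal random walk, and let $m\ge1$. Suppose that $r=\kappa q\ne0$ is an interior point of $\{\psi<\infty\}$, and that}
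\begin{equation}
r\tau'(r)>\tau(r).\label{sub}
\end{equation}
\emph{Let $M_r$ be the cascade generated by $r\Lambda-\psi(r)\mu$. Then $q$ is admissible, $M_r[0,1]>0$ almost surely, and there is an $s_0$ such that}
\begin{equation}
\frac{\bar F_q(s)^q}{\lambda_q(s)\,s^{dq}(s/n)^{\zeta(q)}}\longrightarrow M_r[0,1]\quad\text{in $L^1$ as $s/n\to0$, uniformly in $s\ge s_0$}.\label{path}
\end{equation}

The proof is given in Appendix~\ref{C}. The random amplitude in Eq.~\eqref{path} is the same at all scales, so it drops out of a regression. Take a fixed number of scales $s_1<\dots<s_k$, depending on $n$, with $s_1\to\infty$, $s_k/n\to0$ and $\liminf s_k/s_1>1$. By Theorems 3 and 4,
\[
\log\bar F_q(s_j)=H(q)\log s_j+c_n+o_{\Prob}(1),
\]
where the random term $c_n$ does not depend on $j$. The regression weights are bounded. Hence the least-squares slope of $\log\bar F_q$ against $\log s$ converges in probability to $H(q)$. In the log-normal case, $\psi(r)=\sigma^2r(r-1)/2$, this holds for $0<|\kappa q|<\sqrt2/\sigma$.

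Beyond this range the linearization known for increments \cite{Molchan,OW} occurs also in MFDFA, by the same convexity argument. Let $r_c$ be an interior point of $\{\psi<\infty\}$ with $r_c\tau'(r_c)=\tau(r_c)$. Put
\[
\hat\tau(r)=\frac{1}{\log(s/n)}\log\sum_{i=0}^{L-1}\big[s^{-d}F_{is}(s)\big]^{r/\kappa},
\]
and let $s\to\infty$ and $s/n\to0$. Strictly between $0$ and $r_c$, Eq.~\eqref{sub} holds, so $\hat\tau\to\tau$ there in probability. Let $r$ lie beyond $r_c$, and let $0,r_1,r_2,r_c$ be in this order. Monotonicity of the norms of a sequence, and concavity of $\hat\tau$, give
\[
\frac r{r_1}\hat\tau(r_1)\le\hat\tau(r)\le\hat\tau(r_2)+(r-r_2)\frac{\hat\tau(r_2)-\hat\tau(r_1)}{r_2-r_1}.
\]
Passing to the limit, and then letting $r_1,r_2\to r_c$, shows that $\hat\tau(r)\to r\tau'(r_c)$ in probability. This is strictly larger than $\tau(r)$.

\section{Concluding remarks}

The scaling law of DFA has been extended from the second moment to every positive order that satisfies Eq.~\eqref{thr0}, with $h\ne1$. In that range MFDFA measures the exponent of the structure function, whatever the distribution of the signal. Outside it, sparse pulses that are negligible in the structure function can dominate the fluctuation function. For noise-like input this can happen only when $q<2$, which is why the threshold is not seen in ordinary DFA.

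For the standard multifractal models, the law has also been proven at negative orders and for single realizations. The constants in Theorem 3 are given as expectations, and have not been evaluated in closed form. Rates of convergence and the limiting distribution of the estimated exponent are not addressed here.

\appendix

\section{Simple proofs}\label{A}

\emph{Polynomials.} Let $I$ consist of $k\ge m+1$ consecutive integers, and let $\deg P\le m$. For $x$ within distance $4k$ of $I$, and all $i\ge0$,
\begin{equation}
|P^{(i)}(x)|\le Ck^{-i}\Big(\frac1k\sum_{j\in I}P(j)^2\Big)^{1/2},\label{poly}
\end{equation}
where $C$ depends only on $m$. Indeed, after rescaling $I$ to unit length, the root mean square is a norm on a fixed finite-dimensional space, and it converges to the $L^2[0,1]$ norm as $k\to\infty$.

To prove Eq.~\eqref{slope}, rescale so that $\sigma=1$. The left side is at most $\sup_{[0,1]}|\pi'|$. The maximum on the right equals $\max_{i<m}|\int_0^1\pi'(i+uy)dy|$, which is jointly continuous in $\pi'$ and $u\in[0,1]$. If it vanishes, then $\pi'$ has $m$ distinct zeros and is identically zero. Compactness gives the constant.

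\medskip
\emph{The second inequality in Eq.~\eqref{up}.} For $q\ge p$ this is Minkowski's inequality in $L^{q/p}$. Let $q<p$ and $t=0$, and put $j_l=2^l\lfloor j/2^l\rfloor$. For $1\le j\le s$,
\[
W(j)-W(0)=\sum_{l:\,2^l\le s}[W(j_l)-W(j_{l+1})].
\]
The $l$th term is zero or equals $\xi_{l,i}=W(i2^l)-W((i-1)2^l)$ for some $1\le i\le s/2^l$. Each $i$ occurs for at most $2^l$ values of $j$. Hence
\[
\osc_0(s)\le\sum_lS_l,\qquad S_l=\Big(\frac{2^l}s\sum_i|\xi_{l,i}|^p\Big)^{1/p}.
\]
By subadditivity of $x\mapsto x^{q/p}$,
\[
\E S_l^q\le(2^l/s)^{q/p-1}b^q2^{lqh}=b^qs^{qh}(2^l/s)^{q\theta}.
\]
Since $\theta>0$, the sum over $l$ is geometric, and the claim follows.

\medskip
\emph{The polynomial in Theorem 1(c).} Let $k_0$ be large. For $k\ge k_0$, let $P$ be the polynomial fitted to $Y$ on $\{t-2^{k-1}+1,\dots,t+2^{k-1}\}$, regarded as a function of time. Put $\pi_{t,k}(x)=P(x)$ if $d=0$, and $\pi_{t,k}(x)=P(x)-P(x-1)$ if $d=1$. Each residual in a window of length $s$ is at most $\sqrt s$ times the fluctuation, so $\|W(t)-\pi_{t,k_0}(t)\|_q\le C$.

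Suppose that $|t-t'|\le2^{k-1}$ and $k'\in\{k,k+1\}$. The two windows then share at least $2^{k-1}$ points. On these points, the root mean square difference of the two fits is bounded by a constant times the sum of the two fluctuations. By Eq.~\eqref{poly}, the polynomial $\varrho=\pi_{t,k}-\pi_{t',k'}$ satisfies
\begin{equation}
\|\varrho(x)\|_q\le C2^{kh},\qquad\|\varrho(x)-\varrho(x')\|_q\le C|x-x'|2^{k(h-1)}\label{camp}
\end{equation}
for $x,x'$ within $2^k$ of $t$. Since $h<1$, the second bound is summable in $k$. So the increments of $\pi_{t,k}$ converge in $L^q$ to those of a random polynomial $\pi$ of degree at most $m-d$. The same bound shows that the limit does not depend on $t$.

Given $u\ge1$, let $k\ge k_0$ be the least integer with $2^{k-1}\ge u$. The increment of $W-\pi$ over $[t,t+u]$ is the sum of the four terms
\[
(W-\pi_{t+u,k})(t+u),\qquad(\pi_{t+u,k}-\pi_{t,k})(t+u),\qquad(\pi_{t,k}-W)(t),\qquad
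(\pi_{t,k}-\pi)(t+u)-(\pi_{t,k}-\pi)(t).
\]
The first three have norm at most $Cu^h$, by the first bound in Eq.~\eqref{camp} summed over the levels from $k_0$ to $k$. So does the fourth, by the second bound summed over the levels from $k$ upwards. Finally, this increment is a limit of fixed linear functions of the increments of $W$ as seen from time $t$. Its law is therefore independent of $t$.

\section{Negative moments}\label{B}

Here we prove Eq.~\eqref{neg}. The first step is to bound $\Phi_s$ from below by many linear functionals with disjoint supports.

Fix an integer $K$. For $1\le i\le K$, choose a smooth function $\varphi_i$ with compact support in $((i-1)/K,i/K)$, such that $g_i=\varphi_i^{(m-d)}\ge2$ on an interval $J_i$. We take the $J_i$ to have a common length. Let $\Delta$ be the forward difference in $j$. Let $g_{i,s}$ be the step function that equals $s^{m-d}\Delta^{m-d}\varphi_i(j/s)$ on $((j-1)/s,j/s]$. Then $g_{i,s}\to g_i$ uniformly. For $s\ge s_0(K)$, the $g_{i,s}$ have disjoint supports inside $(0,1)$, and $g_{i,s}\ge1$ on $J_i$. Summation by parts $d+1$ times gives
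\[
D_i:=\int g_{i,s}\,dz=(-1)^{d+1}s^m\sum_jy(j)\,\Delta^{m+1}\varphi_i(j/s).
\]
The right side vanishes if $y$ is a polynomial of degree at most $m$, and its coefficients are $O(1/s)$. Replacing $y$ by its residual, we get
\begin{equation}
\max_{i\le K}|D_i|\le C_K\Phi_s(z).\label{test}
\end{equation}
We now take $z=Z$.

\medskip
\emph{Fractional Brownian motion.} The Gaussian vector $(D_i)$ converges almost surely to $(-\int g_i'Z\,du)$, so its covariance matrix converges. The limit is nonsingular. Indeed, for a nonzero linear combination $g$ of the $g_i$, the variance of $\int g'Z\,du$ is $c\int|\hat g(\omega)|^2|\omega|^{1-2h}d\omega>0$. For large $s$ the vector therefore has a uniformly bounded density, and $\Prob(\Phi_s\le\delta)\le C\delta^K$. Taking $K>|q|$ gives Eq.~\eqref{neg}.

\medskip
\emph{Multifractal random walk.} Given $M$, the $D_i$ are independent Gaussian variables with variances at least $M_*=\min_iM(J_i)$. Hence $\Prob(\Phi_s\le\delta\sqrt{M_*}\mid M)\le C\delta^K$. For $K>|q|$ this gives $\E\Phi_s^q\le C\,\E M_*^{q/2}$, which is finite by (C1) and (C2).

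\medskip
\emph{Cascade measure.} We extract fair coins from $\Lambda$ and use the Littlewood--Offord inequality of Erd\H{o}s \cite{Erdos}. The use of such Bernoulli decompositions for concentration bounds is classical; see \cite{AGKW}. The inequality reads as follows. Let $\beta_j\in\{0,1\}$ be independent fair coins, and suppose that at least $k$ of the real numbers $A_j$ are at least $\delta$. Then $\sum_j\beta_jA_j$ lies in a given open interval of length $\delta$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le k^{-1/2}$.

Divide each $J_i$ into $N$ cells of equal length $\eta$. With the cell centred at $x_0$ we associate the box
\[
R=[x_0-\eta/8,\,x_0+\eta/8]\times[\eta/2,\,3\eta/4]
\]
and the core $R^\circ=(x_0-\eta/8,x_0+\eta/8)$. The boxes are disjoint, they avoid $V([0,1])$, and $\mu(R)=1/6$. The cone $V(t)$ meets $R$ only if $t$ is in the cell, and it contains $R$ if $t\in R^\circ$.

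On an enlarged probability space we can write, independently for the different boxes,
\begin{equation}
\Lambda|_R=\Lambda^0_R+\beta_R\Gamma_R .\label{coin}
\end{equation}
Here $\beta_R$ is a fair coin independent of $(\Lambda_R^0,\Gamma_R)$, and $\Gamma_R$ is a finite nonnegative random measure on $R$. The law of $\Gamma_R(R)$ is not concentrated at zero, and does not depend on $R$, $N$ or $K$. There are two cases.
\begin{enumerate}
\item[i)] Suppose that $\Lambda$ has a centred Gaussian component, with total value $G$ on $R$. On $R$ this component is $G\mu(\cdot)/\mu(R)$ plus a part independent of $G$. Write $G=(2\beta_R-1)|G|$, and take $\Gamma_R=2|G|\mu(\cdot)/\mu(R)$.
\item[ii)] Otherwise, choose a set of jump sizes of one sign that has finite positive L\'evy measure. The number of such jumps in $R$ is Poisson, and takes each of the values $0$ and $1$ with probability at least some $\varpi>0$. Declare the box active with probability $2\varpi$. In an active box, a coin decides between no such jump and exactly one, whose size $x$ and position have been drawn beforehand. In an inactive box, the number of jumps is drawn from the remaining part of the Poisson law. Let $\Gamma_R$ be a point mass $|x|$ at the drawn position if the box is active, and zero otherwise. The value $\beta_R=1$ means that the jump is present if $x>0$, and absent if $x<0$.
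\end{enumerate}

Let $M^0$ be the cascade obtained by setting all coins to zero. For cutoffs $\varepsilon<\eta/2$, the coins multiply the approximating density by a fixed, bounded, piecewise continuous function. The limit has no atoms, so
\[
M(dt)=\exp\Big(\sum_R\beta_R\Gamma_R(V(t))\Big)M^0(dt).
\]
Each factor acts only in its own cell. Therefore
\[
D_i=\int g_{i,s}\,dM^0+\sum_{R\text{ over }J_i}\beta_RA_R,\qquad
A_R=\int g_{i,s}(t)\big(e^{\Gamma_R(V(t))}-1\big)M^0(dt).
\]
The first integral and the $A_R$ are independent of the coins. Since $g_{i,s}\ge1$ on the cell,
\begin{equation}
A_R\ge(e^{\Gamma_R(R)}-1)M^0(R^\circ)\ge(1-e^{-\Gamma_R(R)})M(R^\circ).\label{AR}
\end{equation}

Choose $\gamma>0$ with $\Prob(1-e^{-\Gamma_R(R)}\ge\gamma)\ge2\gamma$, and choose $r>|q|$ with $\psi(-r)<\infty$. Let $\mathcal E$ be the event that, for each $i$, at least $\gamma N$ of the boxes over $J_i$ have $A_R\ge\gamma\delta$. This event does not depend on the coins. By Eq.~\eqref{AR} and Hoeffding's inequality,
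\[
\Prob(\mathcal E^c)\le Ke^{-2\gamma^2N}+\Prob\big(\min_RM(R^\circ)<\delta\big).
\]
By (C1), (C2) and Markov's inequality, the last term is at most $C_K\delta^rN^\nu$, where $\nu=1+r+\psi(-r)$ does not depend on $K$. Given everything except the coins, the $D_i$ are independent. On $\mathcal E$, each of them satisfies $|D_i|<\gamma\delta/2$ with conditional probability at most $(\gamma N)^{-1/2}$. With Eq.~\eqref{test} we obtain, for all $N\ge1$, $\delta>0$ and $s\ge s_0(K)$,
\[
\Prob(\Phi_s<c_K\delta)\le(\gamma N)^{-K/2}+Ke^{-2\gamma^2N}+C_K\delta^rN^\nu .
\]
Choose $\alpha>0$ with $r-\alpha\nu>|q|$, then $K>2|q|/\alpha$, and take $N=\lceil\delta^{-\alpha}\rceil$. The right side is $O(\delta^{q'})$ as $\delta\to0$, for some $q'>|q|$. This proves Eq.~\eqref{neg}. \qed

\section{Single realizations}\label{C}

Here we prove Theorem 4. As in \cite{Duv,LS}, the coarse scales are separated from finitely dependent fine scales.

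If $r>1$, concavity and Eq.~\eqref{sub} give $\tau(r)\ge(r-1)\tau'(r)>(r-1)\tau(r)/r$, so $\tau(r)>0$. By (C1) and the assumptions on $\psi$, all orders near $q$ are then admissible, whatever the value of $r$. By Eq.~\eqref{sub} we can fix $\rho\in(1,2]$ such that $\rho q$ is admissible and
\[
\chi:=\tau(\rho r)-\rho\tau(r)>0 .
\]
The function $\tau$ that belongs to $r\Lambda-\psi(r)\mu$ takes the value $\chi$ at $\rho$. Thus (C1) and (C2) apply to $M_r$. In particular, $M_r[0,1]$ is positive and has a finite moment of order $\rho$. Take $s_0$ large enough for Theorem 3 at the orders $q$ and $\rho q$.

Let $\ell=s/n$ and $I_i=[(i-1)\ell,i\ell]$ for $1\le i\le L$. Put
\[
w_i=\ell^{1+\psi(r)}e^{r\Omega_{I_i}},\qquad U_i=\Phi_s(Z_{I_i})^q,\qquad U=\Phi_s(Z)^q .
\]
For the random walk, $Z_{I_i}$ is built from $M^{I_i}$ and a Brownian motion $B_i$. This is the rescaled part of $B$ used in window $i$, continued independently. Given $\Lambda$, the $B_i$ are independent standard Brownian motions, so they are also independent of $\Lambda$. By (C2), $\E w_i=\ell$ and $L\,\E w_i^\rho\le\ell^\chi$. By Eq.~\eqref{fact}, the left side of Eq.~\eqref{path} equals $(L\ell\,\E U)^{-1}\sum_iw_iU_i$. We claim that
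\begin{equation}
\E\Big|\sum_iw_i(U_i-\E U)\Big|\to0\quad\text{as $\ell\to0$, uniformly in $s\ge s_0$}.\label{lln}
\end{equation}

Let $K$ be an integer. Let $U^K$ be the conditional expectation of $U$ given $B$ and the part of $\Lambda$ below height $K$. By Theorem 3, the variables $U$, for $s\ge s_0$, form a relatively compact subset of $L^1$. Martingale convergence is uniform on such a set, so
\[
\epsilon_K:=\sup_{s\ge s_0}\E|U-U^K|\to0\qquad\text{as $K\to\infty$}.
\]
Define $U_i^K$ in the same way from $U_i$, using $B_i$ and the height $K\ell$. Since $\mu$ is invariant under dilations and horizontal translations, $(U_i,U_i^K)$ has the law of $(U,U^K)$. This pair is independent of $w_i$. Replacing $U_i$ by $U_i^K$ in Eq.~\eqref{lln} therefore costs at most $\epsilon_K$.

Write $w_i=w_i^+w_i^-$, where the two factors depend on $\Lambda$ above and below the height $K\ell$, respectively. The variables $\xi_i=w_i^-(U_i^K-\E U)$ are centred, and are independent of all the $w_j^+$. Each $\xi_i$ depends only on $B_i$ and on $\Lambda$ within horizontal distance $K\ell/2$ of $I_i$. So the $\xi_i$ with indices in a given residue class modulo $K+2$ are independent. The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_j\eta_j|^\rho\le2\sum_j\E|\eta_j|^\rho$ for independent centred variables and $1\le\rho\le2$. We apply it in each class, conditionally on the $w_j^+$, and obtain
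\[
\E\Big|\sum_iw_i(U_i^K-\E U)\Big|^\rho\le C_KL\,\E w_1^\rho\;\E|U^K-\E U|^\rho\le C_K'\ell^\chi .
\]
The last step uses $\sup_{s\ge s_0}\E U^\rho<\infty$. Letting $\ell\to0$ and then $K\to\infty$ proves Eq.~\eqref{lln}.

By (C2) for $M_r$, we also have $M_r(I_i)=w_iU_i'$, where $U_i'$ is the total mass of the copy of $M_r$ over $I_i$. It has mean one and a finite moment of order $\rho$. The proof of Eq.~\eqref{lln} applies without change to $U_i'$, and gives $\sum_iw_i-M_r[0,L\ell]\to0$ in $L^1$. Finally, $\E M_r[L\ell,1]=1-L\ell<\ell$, and $\E U=\lambda_q(s)$ is bounded away from zero. Together with Eq.~\eqref{lln} this proves Eq.~\eqref{path}. \qed

\begin{thebibliography}{99}
\bibitem{Peng} C.-K. Peng, S. V. Buldyrev, S. Havlin, M. Simons, H. E. Stanley, and A. L. Goldberger, Phys. Rev. E \textbf{49}, 1685 (1994).
\bibitem{Kant} J. W. Kantelhardt, S. A. Zschiegner, E. Koscielny-Bunde, S. Havlin, A. Bunde, and H. E. Stanley, Physica A \textbf{316}, 87 (2002).
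\bibitem{Taqqu} M. S. Taqqu, V. Teverovsky, and W. Willinger, Fractals \textbf{3}, 785 (1995).
\bibitem{HK} M. H\"oll and H. Kantz, Eur. Phys. J. B \textbf{88}, 126 (2015); \textbf{88}, 327 (2015).
\bibitem{Lov} O. L{\o}vsletten, Phys. Rev. E \textbf{96}, 012141 (2017); arXiv:1609.09331.
\bibitem{Kiyono} K. Kiyono, Phys. Rev. E \textbf{92}, 042925 (2015); arXiv:1508.02204.
\bibitem{HKK} M. H\"oll, K. Kiyono, and H. Kantz, Phys. Rev. E \textbf{99}, 033305 (2019); arXiv:1811.12187.
\bibitem{BK} J.-M. Bardet and I. Kammoun, IEEE Trans. Inf. Theory \textbf{54}, 2041 (2008).
\bibitem{Sikora} G. Sikora et al., \emph{Probabilistic properties of detrended fluctuation analysis for Gaussian processes}, arXiv:1811.11252.
\bibitem{Leo} R. Leonarduzzi, H. Wendt, P. Abry, S. Jaffard, C. Melot, S. G. Roux, and M. E. Torres, Physica A \textbf{448}, 319 (2016); arXiv:1507.06641.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation} (Springer, 1993).
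\bibitem{Camp} S. Campanato, Ann. Scuola Norm. Sup. Pisa \textbf{17}, 175 (1963).
\bibitem{Jaffard} S. Jaffard, Proc. Sympos. Pure Math. \textbf{72}, Part 2, 91 (2004).
\bibitem{BM} E. Bacry and J. F. Muzy, Commun. Math. Phys. \textbf{236}, 449 (2003).
\bibitem{Molchan} G. M. Molchan, Commun. Math. Phys. \textbf{179}, 681 (1996).
\bibitem{OW} M. Ossiander and E. C. Waymire, Ann. Statist. \textbf{28}, 1533 (2000).
\bibitem{Duv} L. Duvernet, \emph{Convergence of the structure function of a multifractal random walk in a mixed asymptotic setting}, arXiv:0905.3405.
\bibitem{LS} C. Lude\~na and P. Soulier, Bernoulli \textbf{20}, 334 (2014); arXiv:1102.5176.
\bibitem{BJ10} J. Barral and X. Jin, Commun. Math. Phys. \textbf{297}, 129 (2010); arXiv:0906.1501.
\bibitem{BJ14} J. Barral and X. Jin, Probab. Theory Relat. Fields \textbf{160}, 521 (2014); arXiv:1208.2221.
\bibitem{Erdos} P. Erd\H{o}s, Bull. Amer. Math. Soc. \textbf{51}, 898 (1945).
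\bibitem{AGKW} M. Aizenman, F. Germinet, A. Klein, and S. Warzel, Probab. Theory Relat. Fields \textbf{143}, 219 (2009).
\bibitem{vBE} B. von Bahr and C.-G. Esseen, Ann. Math. Statist. \textbf{36}, 299 (1965).
\end{thebibliography}

\end{document}
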